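# Minimax estimation of the pair correlation function of determinantal point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax rate of estimation of the pair correlation function is determined over all isotropic determinantal point processes of given intensity on $\mathbb R^d$, $d\ge2$, with no smoothness assumption. For one realization in a window $D$, the optimal mean integrated squared error is of order $|D|^{-d/(d+1)}$. It is reached by a least squares estimator that has no bandwidth. Kernel estimators, and all linear estimators, are limited to $|D|^{-(d-1)/d}$, which is also the optimal pointwise rate. The corresponding rates under a spectral moment condition of any order are obtained as well. The lower bounds rest on a new inequality for the Hellinger distance between two determinantal point processes.

## 1 Introduction

Determinantal point processes (DPPs) go back to Macchi [13] and have become standard models for regular point patterns [11]. In the stationary and isotropic case, the first quantity examined after the intensity is usually the pair correlation function (pcf) $g_0$, which is commonly estimated by kernel smoothing. Biscio and Lavancier [2] study this estimator for DPPs with a twice differentiable kernel, both pointwise and through its integrated squared error, following [9] for the latter. Bandwidth selection is considered in [8] and orthogonal series estimators in [10].

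These methods treat $g_0$ as an arbitrary smooth function. For a DPP, however, $1-g_0$ is positive definite. We ask what this constraint is worth. How well can $g_0$ be estimated if we only know that the process is an isotropic DPP, and does the kernel estimator achieve this accuracy?

We answer both questions in Section 3. For $d\ge 2$ and a window $D$, the best worst-case mean squared errors have the following orders.

| | all estimators | linear estimators |
|---|---|---|
| at a point | $\lvert D\rvert^{-(d-1)/d}$ | $\lvert D\rvert^{-(d-1)/d}$ |
| integrated over a segment | $\lvert D\rvert^{-d/(d+1)}$ | $\lvert D\rvert^{-(d-1)/d}$ |

The rates improve with the dimension. The kernel estimator is optimal at a point, but in integrated error it loses a power of $|D|$, even with the best bandwidth for the true process. In the plane it gives $|D|^{-1/2}$ where $|D|^{-2/3}$ is possible. On the line, no estimator is uniformly consistent.

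We are not aware of an earlier minimax lower bound for the pcf of a DPP. The rates in [1] and [5] concern independent replications and other targets. With one realization in a growing window, the likelihood is hard to control because its determinant degenerates when points are close, as stressed in [15]. We overcome this in Section 4. Under a mild spectral condition, we bound the Hellinger distance between two DPPs whose kernels agree near the origin by the $L^2$ distance between the kernels.

Several ingredients come from elsewhere. The automatic regularity of radial positive definite functions is due to Schoenberg [16], and least squares fitting over such functions was proposed for variograms in [18]. The gap between linear and nonlinear estimators over weighted $\ell^1$ balls is known in the Gaussian sequence model [6]. Negative association was used for limit theorems for DPPs in [14]. Here it replaces Brillinger mixing and provides moment bounds that are uniform in the kernel.

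Section 2 sets the notation and describes the regularity of the pcf. The main results are stated in Section 3, and the Hellinger inequality is proved in Section 4. Sections 5 and 6 contain the proofs of the upper and lower bounds. Section 7 is an appendix on the moments of pair statistics.

## 2 Preliminaries

### 2.1 Isotropic determinantal point processes

We write $\mathcal Fh(t)=\int h(x)e^{2i\pi x\cdot t}dx$, and we identify a radial function with its profile. As in [2], a real function $C$ on $\mathbb R^d$ satisfies condition $\mathcal K(\rho)$ if it is even, continuous and square integrable, with $C(0)=\rho$ and $0\le\mathcal FC\le1$. For a finite set $\mathbf x$, put $C[\mathbf x]=(C(x-y))_{x,y\in\mathbf x}$. The same notation is used for kernels of two variables.

Under $\mathcal K(\rho)$ there is a stationary point process $\mathbf X$ with joint intensities $\rho^{(m)}(\mathbf x)=\det C[\mathbf x]$, see [11]. Hadamard's inequality gives $\rho^{(m)}\le\rho^m$, and $\mathcal FC/\rho$ is a probability density by Bochner's theorem. If $C$ is radial, the pcf is
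$$g_0(r)=1-C(r)^2/\rho^2 .$$
Let $C_*$ be the most repulsive kernel of [3], so that $\mathcal FC_*$ is the indicator of the centred ball of volume $\rho$.

**Definition 2.1.** Fix $\rho>0$, $\alpha\ge0$ and $M>M_*:=\rho^{-1}\int|t|^\alpha\mathcal FC_*(t)dt$. The class $\mathcal C_\alpha$ consists of the radial kernels satisfying $\mathcal K(\rho)$ and $\int|t|^\alpha\mathcal FC(t)dt\le\rho M$. We set
$$\beta=\alpha+\frac{d-1}2 .$$

For $\alpha=0$ the moment condition is void, so $\mathcal C_0$ is the class of *all* radial kernels satisfying $\mathcal K(\rho)$. For $\alpha=2$ the condition bounds the curvature of the pcf at the origin, which measures local repulsiveness in [3]. The restriction on $M$ only excludes classes with at most one element.

Throughout, $I$ is a segment of $(0,\infty)$ of positive length. The letter $c$ denotes positive constants that may change from line to line. They may depend on $d,\rho,\alpha,M,I$ and on fixed auxiliary functions, but not on $C$ or on the window.

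### 2.2 Regularity of the pair correlation function

Let $\Omega(s)$ be the mean of $e^{2i\pi su_1}$ over $u$ in the unit sphere of $\mathbb R^d$. Let $\mathcal G$ be the convex set of functions
$$f(r)=1-\int_{[0,\infty)}\Omega(sr)\,\mu(ds),\qquad \mu\ge0,\quad \int d\mu\le1,\quad\int s^\alpha\mu(ds)\le2^{\alpha+1}M. \tag{2.1}$$
If $\xi,\xi'$ are independent with density $\mathcal FC/\rho$, then $C^2/\rho^2$ is the Fourier transform of the law of $\xi+\xi'$. Taking for $\mu$ the law of $|\xi+\xi'|$ shows that $g_0\in\mathcal G$ for every $C\in\mathcal C_\alpha$.

**Lemma 2.2.** Let $\psi$ be smooth with compact support in $(0,R)$. For all $m\ge0$, $s\ge0$ and $t\in\mathbb R$,
$$\Big|\int\psi(r)\Omega(sr)e^{2i\pi tr}dr\Big|\le c_m(1+s+|t|)^{-(d-1)/2}\big(1+\big|s-|t|\big|\big)^{-m}. \tag{2.2}$$
Moreover, put $e_q(r)=R^{-1/2}e^{2i\pi qr/R}$. For every $f\in\mathcal G$ we have, on $[0,R]$,
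$$\psi f=\sum_{q\in\mathbb Z}\theta_qe_q\qquad\text{with}\qquad\sum_q(1+|q|)^\beta|\theta_q|\le c. \tag{2.3}$$

*Proof.* We can write $\Omega(s)=\sum_\pm e^{\pm2i\pi s}a_\pm(s)$, with smooth $a_\pm$ such that $|a_\pm^{(l)}(s)|\le c_l(1+s)^{-(d-1)/2-l}$ for all $l$. This is obvious for $d=1$; for $d\geq 2$, see [19, Section 1.2]. Every derivative of $r\mapsto\psi(r)a_\pm(sr)$ is then $O((1+s)^{-(d-1)/2})$. Integration by parts gives (2.2) with $1+s$ in place of $1+s+|t|$. The stated form follows because $m$ is arbitrary and $1+|t|\le(1+s)(1+|s-|t||)$.

By (2.2), the weighted sum in (2.3) is at most $c(1+s^\alpha)$ for the function $\psi(r)\Omega(sr)$. It is finite for $\psi$ itself. It remains to integrate with respect to $\mu$. ∎

### 2.3 Linear estimators

We observe $\mathbf X\cap D_n$, where the $D_n$ are compact convex sets whose inradius tends to infinity. This includes the regular sequences of [2]. All statements are for $n$ large enough.

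Let $\widehat\rho_n=\mathbf X(D_n)/|D_n|$ be the empirical intensity and $\sigma_d$ the area of the unit sphere. For $\phi$ supported in a fixed segment of $(0,\infty)$, put
$$S_n(\phi)=\sum_{x,y\in\mathbf X\cap D_n}^{\ne}\frac{\phi(|x-y|)}{\sigma_d|x-y|^{d-1}\,|D_n\cap(D_n+x-y)|},\qquad\text{so that}\quad\mathbb ES_n(\phi)=\rho^2\int\phi\, g_0 .$$
Let $k$ be bounded and supported in $[-T,T]$, with $\int k=1$, and let $k_b=b^{-1}k(\cdot/b)$. The kernel estimator of [2] with bandwidth $b$ is
$$\widehat g_n(r)=\widehat\rho_n^{\,-2}S_n(\phi_r),\qquad\phi_r(u)=(u/r)^{d-1}k_b(r-u),$$
with $0/0=0$. We also set $\bar g_n(r)=\rho^{-2}S_n(\phi_r)$. The integrated squared error considered in [2] is then $\mathrm{ISE}_n(I)=\rho^4\int_I(\bar g_n-g_0)^2$.

**Definition 2.3.** An estimator is *linear* if it has the form
$$A_0(r)+\sum_{x\in\mathbf X\cap D_n}A_1(r,x)+\sum^{\ne}_{x,y\in\mathbf X\cap D_n}A_2(r,x,y),\qquad r\in I,$$
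where the $A_l$ are deterministic and square integrable. They may depend on $n,\rho,\alpha$ and $M$. A *linear statistic* is such an expression without the variable $r$.

This covers $\bar g_n$, its variants with other edge corrections or with a bandwidth depending on $r$, and orthogonal series estimators with deterministic weights.

## 3 Main results

Assume that $\beta>0$, that is, $d\ge2$ or $\alpha>0$. Fix a smooth function $w\ge0$ with compact support in $(0,\infty)$ that is positive on $I$. Define
$$\widetilde g_n=\operatorname*{arg\,min}_{f\in\mathcal G}\Big\{\int w^2f^2-2\,\widehat\rho_n^{\,-2}S_n(w^2f)\Big\}. \tag{3.1}$$
This is a nonparametric analogue of minimum contrast estimation [4], applied to the unsmoothed pair distances. For $\alpha=0$ it has no smoothing parameter and requires no knowledge of the process. For $\alpha>0$ it uses $\alpha$ and $M$.

The set $w\mathcal G$ is compact for the uniform norm. Indeed, it is equicontinuous by (2.3), the measures in (2.1) form a vaguely compact set, and either $\Omega$ vanishes at infinity ($d\ge2$) or these measures are tight ($\alpha>0$). The criterion is continuous and strictly convex in $wf$. Hence $\widetilde g_n$ exists, is unique on $I$, and is measurable.

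In the statements below, $\inf_{\check g}$ runs over all estimators based on $\mathbf X\cap D_n$.

**Theorem 3.1.** If $\beta>0$, then
$$\inf_{\check g}\sup_{C\in\mathcal C_\alpha}\mathbb E\int_I(\check g-g_0)^2\ \asymp\ \sup_{C\in\mathcal C_\alpha}\mathbb E\int_I(\widetilde g_n-g_0)^2\ \asymp\ |D_n|^{-\frac{2\beta+1}{2\beta+2}}.$$
In particular, for $d\ge2$ the minimax rate over $\mathcal C_0$ is $|D_n|^{-d/(d+1)}$.

**Theorem 3.2.** If $\beta>0$ and $r_*$ is an interior point of $I$, then
$$\inf_{\check g}\sup_{C\in\mathcal C_\alpha}\mathbb E\big(\check g(r_*)-g_0(r_*)\big)^2\ \asymp\ \inf_{\check g\ \mathrm{linear}}\ \sup_{C\in\mathcal C_\alpha}\mathbb E\int_I(\check g-g_0)^2\ \asymp\ |D_n|^{-\frac{2\beta}{2\beta+1}}.$$
Suppose that $b=|D_n|^{-1/(2\beta+1)}$ and that $\int u^lk(u)du=0$ for all integers $1\le l<\beta$. Then $\bar g_n$, and $\widehat g_n$ truncated to $[0,1]$, achieve this order for both risks.

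For $\alpha=0$ this bandwidth is $|D_n|^{-1/d}$. For $d\le5$ and $\alpha=(5-d)/2$, the pcfs of the class have uniformly bounded second derivatives on $I$ by (2.3). In these dimensions, the determinantal structure therefore does not improve the usual pointwise rate $|D_n|^{-4/5}$ for twice differentiable pcfs.

Adapting the bandwidth to the true kernel does not close the gap between the two theorems.

**Proposition 3.3.** Let $\beta>0$, and fix $k$ and $b_0>0$ with $Tb_0<\min I$. Then
$$\sup_{C\in\mathcal C_\alpha}\ \inf_{0<b\le b_0}\mathbb E\,\mathrm{ISE}_n(I)\ \ge\ c\,|D_n|^{-\frac{2\beta}{2\beta+1}}.$$

The remaining case $\beta=0$ is degenerate.

**Proposition 3.4.** If $d=1$, then $\inf_{\check g}\sup_{C\in\mathcal C_0}\mathbb E\int_I(\check g-g_0)^2\ge c$ for every $n$.

*Proof.* The kernels $C_*(x)\cos(2\pi jx)$, $j\in\mathbb N$, belong to $\mathcal C_0$. By the Riemann–Lebesgue lemma, infinitely many of their pcfs $g_j$ are pairwise at distance at least some $2c'>0$ in $L^2(I)$. For these $j$, the events $E_j=\{\|\check g-g_j\|_{L^2(I)}<c'\}$ are disjoint.

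The Janossy density of order $m$ in $D_n$ is at most $\rho^{(m)}\le\rho^m$. The corresponding laws $P_j$ thus satisfy $\sum_jP_j(E_j)\le e^{\rho|D_n|}$. Hence $P_j(E_j)\to0$, and the maximal risk is at least $c'^2$. ∎

## 4 Hellinger distance between two DPPs

Isotropy is not needed in this section. We fix $r_0>0$ and consider a kernel $C$ satisfying $\mathcal K(\rho)$ and
$$\mathcal FC(t+s)\le A(1+|s|)^N\mathcal FC(t),\qquad s,t\in\mathbb R^d. \tag{4.1}$$
This holds, for instance, for Whittle–Matérn kernels. It implies $\mathcal FC>0$, so all the matrices $C[\mathbf x]$ are invertible.

For a strictly positive definite kernel $L$ and $x\notin\mathbf y$, put
$$\lambda_L(x\,|\,\mathbf y)=\frac{\det L[\mathbf y\cup x]}{\det L[\mathbf y]}=\min\big\{u^{\top}L[\mathbf y\cup x]u:\ u_x=1\big\}. \tag{4.2}$$
This quantity decreases with $\mathbf y$ and increases with $L$. Let $\mathbf y_x$ be the set of points of $\mathbf y$ at distance at most $r_0$ from $x$, and set
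$$W(x,\mathbf y)=\frac{1+\#\mathbf y_x}{\lambda_C(x\,|\,\mathbf y_x)}.$$
The next lemma bounds $C[\mathbf x]^{-1}$ by a diagonal matrix with local entries, however close the points are. Its proof uses covariance tapering, see [7].

**Lemma 4.1.** There is $c_0=c_0(d,r_0,A,N)$ such that, for every finite set $\mathbf x$,
$$C[\mathbf x]^{-1}\le c_0\operatorname{diag}\big(W(x,\mathbf x\setminus x)\big)_{x\in\mathbf x}.$$

*Proof.* Let $\chi$ be real, smooth, even and supported in $B(0,r_0/2)$, with $\int\chi^2=1$. By (4.1), the Fourier transform of $C\cdot(\chi*\chi)$ satisfies $\mathcal FC*(\mathcal F\chi)^2\le c_0\mathcal FC$.

Given $u\in\mathbb R^{\mathbf x}$ and $z\in\mathbb R^d$, let $\mathbf x^z=\mathbf x\cap B(z,r_0/2)$ and $u^z=(\chi(x-z)u_x)_{x\in\mathbf x^z}$. Then
$$\int (u^z)^{\top}C[\mathbf x^z]u^z\,dz=\sum_{x,y}u_xu_yC(x-y)(\chi*\chi)(x-y)\le c_0\,u^{\top}C[\mathbf x]u .$$
By (4.2), the integrand is at least $\chi(x-z)^2u_x^2\,\lambda_C(x\,|\,\mathbf x^z\setminus x)$ for each $x\in\mathbf x^z$. We average over these $x$ and use $\mathbf x^z\subset B(x,r_0)$ to get
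$$(u^z)^{\top}C[\mathbf x^z]u^z\ge\sum_{x\in\mathbf x}\frac{\chi(x-z)^2u_x^2}{W(x,\mathbf x\setminus x)}.$$
Integration in $z$ yields $c_0C[\mathbf x]\ge\operatorname{diag}(1/W(x,\mathbf x\setminus x))$, and we take inverses. ∎

Let $D$ be a compact convex set with nonempty interior, and let $P_C$ be the law of $\mathbf X\cap D$. The Hellinger distance is $H(P,P')=\|\sqrt{dP}-\sqrt{dP'}\|_2$. It dominates the total variation distance.

**Theorem 4.2.** Assume that $C+\delta$ and $C-\delta$ satisfy $\mathcal K(\rho)$, with $\mathcal F(C\pm\delta)\le1-\eta$ for some $\eta>0$. Assume also that $C$ satisfies (4.1) and that $\delta(x)=0$ for $|x|\le r_0$. Then
$$H^2(P_{C+\delta},P_{C-\delta})\le c\,|D|\int_{\mathbb R^d}\delta(x)^2dx,$$
where $c$ depends only on $d,\rho,\eta,r_0,A$ and $N$.

The bound of Baraud [1] involves the square roots of the eigenvalues of the kernels. Its stationary counterpart would contain $\int(\mathcal F\delta)^2/\mathcal FC$ instead of $\int(\mathcal F\delta)^2$. This is too large for our purpose, since we perturb frequencies where $\mathcal FC$ is very small.

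*Proof.* Let $K_\pm$ be the integral operators of $C\pm\delta$ on $L^2(D)$. Put
$$L_\pm=K_\pm(1-K_\pm)^{-1},\qquad L=\tfrac12(L_++L_-),\qquad\Delta=\tfrac12(L_+-L_-).$$
By Mercer's theorem these operators have continuous kernels, and for finite $\mathbf x\subset D$,
$$C[\mathbf x]\le L[\mathbf x]\le\eta^{-1}C[\mathbf x],\qquad(L_\pm^2)[\mathbf x]\le\eta^{-1}L_\pm[\mathbf x]\le2\eta^{-1}L[\mathbf x]. \tag{4.3}$$
With respect to $\sum_m dx_1\cdots dx_m/m!$, the two processes have densities $p_\pm(\mathbf x)=\det L_\pm[\mathbf x]/\det(1+L_\pm)$, see [13, 11]. Let $\mathbf Y$ have density $p(\mathbf x)=\det L[\mathbf x]/\det(1+L)$. For a kernel $F$, define the seminorm
$$\|F\|_{\mathbf x}=\big\|L[\mathbf x]^{-1/2}F[\mathbf x]L[\mathbf x]^{-1/2}\big\|_{\mathrm{HS}}.$$
The eigenvalues $\tau_l$ of $L[\mathbf x]^{-1/2}\Delta[\mathbf x]L[\mathbf x]^{-1/2}$ lie in $[-1,1]$. Concavity of $\log\det$ gives $\det(1+L_+)\det(1+L_-)\le\det(1+L)^2$. Hence
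$$\sqrt{p_+p_-}\ge p\prod_l(1-\tau_l^2)^{1/2}\ge p\,(1-\|\Delta\|_{\mathbf x}^2),$$
and therefore
$$H^2(P_{C+\delta},P_{C-\delta})\le2\,\mathbb E\|\Delta\|_{\mathbf Y}^2. \tag{4.4}$$
Write $\delta$ also for the operator $(K_+-K_-)/2$. The resolvent identity gives the following equality between continuous kernels:
$$\Delta=(1+L_+)\,\delta\,(1+L_-)=\delta+(L_-\delta)^{\top}+L_+(\delta+\delta L_-). \tag{4.5}$$

We bound these three terms with the Georgii–Nguyen–Zessin formula, which follows directly from the form of $p$. For $h\ge0$,
$$\mathbb E\sum_{x\in\mathbf Y}h(x,\mathbf Y\setminus x)=\int_D\mathbb E\big[\lambda_L(x\,|\,\mathbf Y)\,h(x,\mathbf Y)\big]dx. \tag{4.6}$$
By (4.3), $\lambda_L(x\,|\,\mathbf Y)\le\eta^{-1}\lambda_C(x\,|\,\mathbf Y_x)\le\rho/\eta$. The first two joint intensities of $\mathbf Y$ are thus bounded, and
$$\lambda_L(x\,|\,\mathbf Y)\,W(x,\mathbf Y)\le\eta^{-1}(1+\#\mathbf Y_x),\qquad\mathbb E(1+\#\mathbf Y_x)^2\le c. \tag{4.7}$$
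In other words, the repulsion of $\mathbf Y$ cancels the singularity of $W$.

Consider the first term of (4.5). Lemma 4.1 and (4.3) give
$$\|\delta\|^2_{\mathbf Y}\le c_0^2\sum_{x,y\in\mathbf Y}\delta(x-y)^2\,W(x,\mathbf Y\setminus x)\,W(y,\mathbf Y\setminus y).$$
Only pairs with $|x-y|>r_0$ contribute. For such pairs, both weights may be computed from $\mathbf Y\setminus\{x,y\}$. We apply (4.6) twice, then use $\lambda_L(y\,|\,\mathbf Y\cup x)\le\lambda_L(y\,|\,\mathbf Y)$ and (4.7). This gives
$$\mathbb E\|\delta\|_{\mathbf Y}^2\le c\int_{D^2}\delta(x-y)^2\,\mathbb E\big[(1+\#\mathbf Y_x)(1+\#\mathbf Y_y)\big]dx\,dy\le c\|\delta\|_{\mathrm{HS}}^2.$$

Transposition preserves the seminorm, so the other two terms reduce to the form $L_\pm G$, where $G$ is continuous and $\|G\|_{\mathrm{HS}}\le\eta^{-1}\|\delta\|_{\mathrm{HS}}$. By the second part of (4.3), the map
$$f\mapsto L[\mathbf x]^{-1/2}\big((L_\pm f)(x)\big)_{x\in\mathbf x}$$
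from $L^2(D)$ to $\mathbb R^{\mathbf x}$ has squared norm at most $2/\eta$. Applying Lemma 4.1 in the second variable only, we obtain
$$\|L_\pm G\|_{\mathbf Y}^2\le c\sum_{y\in\mathbf Y}W(y,\mathbf Y\setminus y)\int_DG(z,y)^2dz .$$
By (4.6) and (4.7), the expectation is at most $c\|G\|_{\mathrm{HS}}^2$. Since $\|\delta\|^2_{\mathrm{HS}}\le|D|\int\delta^2$, the theorem follows from (4.4). ∎

## 5 Proof of the upper bounds

Let $\mathcal E=\{\widehat\rho_n\ge\rho/2\}$ and $\nu_n(\phi)=\widehat\rho_n^{\,-2}S_n(\phi)-\int\phi g_0$. On $\mathcal E$,
$$|\nu_n(\phi)|\le c\,|S_n(\phi)-\mathbb ES_n(\phi)|+c\,\|\phi\|_1|\widehat\rho_n-\rho|. \tag{5.1}$$
By Lemma 7.1, the complement of $\mathcal E$ has probability at most $c/|D_n|$. Its contribution to the risk of a bounded estimator is therefore negligible.

### 5.1 Upper bound in Theorem 3.1

Put $u=w(\widetilde g_n-g_0)$. Since $g_0\in\mathcal G$, comparing the values of the criterion (3.1) at $\widetilde g_n$ and $g_0$ gives $\|u\|_2^2\le2\nu_n(wu)$. By Lemma 2.2, $u=\sum\theta_qe_q$ with $\sum(1+|q|)^\beta|\theta_q|\le c$. Set
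$$Z_q=\nu_n(we_q),\qquad J=|D_n|^{1/(2\beta+2)},\qquad\tau_q=|D_n|^{-1/2}\Big(\frac{1+|q|}J\Big)^\beta .$$
The Cauchy–Schwarz inequality and Parseval's identity yield
$$\|u\|_2^2\le2\sum_q\tau_q|\theta_q|+2\|u\|_2\Big(\sum_q(|Z_q|-\tau_q)_+^2\Big)^{1/2}.$$
As $|D_n|^{-1/2}J^{-\beta}=J/|D_n|$, we deduce that
$$\|u\|_2^2\le \frac{cJ}{|D_n|}+4\sum_q(|Z_q|-\tau_q)_+^2 .$$

By (5.1) and Lemma 7.1, $\mathbb E|Z_q|^p\mathbf 1_{\mathcal E}\le c_p|D_n|^{-p/2}$ for every $p\ge2$, uniformly in $q$. Since $(|z|-\tau)_+^2\le\min(|z|^2,\tau^{2-p}|z|^p)$,
$$\mathbb E(|Z_q|-\tau_q)_+^2\mathbf 1_{\mathcal E}\le\frac c{|D_n|}\min\Big\{1,\Big(\frac J{1+|q|}\Big)^{\beta(p-2)}\Big\}.$$
Choose $p$ with $\beta(p-2)>1$. Summing over $q$ gives $\mathbb E\|u\|_2^2\mathbf 1_{\mathcal E}\le cJ/|D_n|$, which is the announced rate. We conclude because $0\le\widetilde g_n\le2$ and $w$ is bounded below on $I$.

### 5.2 Upper bounds in Theorem 3.2

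Let $h(r)=r^{d-1}g_0(r)$, so that $\mathbb E\bar g_n(r)=r^{1-d}(k_b*h)(r)$. Fix $b_0$ with $Tb_0<\min I$. Apply (2.3) with a function $\psi$ equal to $r^{d-1}$ within distance $Tb_0$ of $I$. For $b\le b_0$ we obtain, on $I$,
$$h=\sum_q\theta_qe_q,\qquad k_b*h=\sum_q\mathcal Fk(-bq/R)\,\theta_qe_q,\qquad\sum_q(1+|q|)^\beta|\theta_q|\le c. \tag{5.2}$$
The moment conditions on $k$ give $|\mathcal Fk(t)-1|\le c|t|^\beta$. The bias of $\bar g_n$ is thus at most $cb^\beta$, uniformly on $I$. Its variance is at most $c/(b|D_n|)$ by Lemma 7.1. The choice $b=|D_n|^{-1/(2\beta+1)}$ gives the result for $\bar g_n$, and (5.1) transfers it to the truncated version of $\widehat g_n$.

## 6 Proof of the lower bounds

### 6.1 Two families of kernels

Fix an interior point $r_*$ of $I$ and $N>d+\alpha$. Let $V$ be the Whittle–Matérn kernel with $V(0)=\rho$ and $\mathcal FV(t)$ proportional to $(1+|t/t_0|^2)^{-N/2}$. We take $t_0$ so large that $\mathcal FV\le1/4$. The function $V$ is positive and vanishes at infinity, and $m_V=\int|t|^\alpha\mathcal FV$ is finite.

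For a large integer $J$, put $V_J(x)=V(Jx)$, $\kappa=J^{-\alpha}/2$ and
$$C^J=(1-\eta)C_*+\eta(1-\kappa)V+\eta\kappa V_J .$$
Then $C^J(0)=\rho$, $\mathcal FC^J\le1-3\eta/4$, and $\int|t|^\alpha\mathcal FC^J\le\rho M_*+2\eta m_V$. As $J\to\infty$, $C^J$ converges uniformly on $I$. Since $V(r_*)>0$, the limit vanishes at $r_*$ for at most one value of $\eta$. We fix any other $\eta\in(0,1)$ with $\rho M_*+3\eta m_V\le\rho M$.

There are then $c_1>0$ and a segment $I_1\subset I$ centred at $r_*$ such that $|C^J|\ge2c_1$ on $I_1$ for all large $J$. Let $I_0$ be the middle half of $I_1$, and $\ell$ its length. Let $\psi$ be smooth, with $\mathbf 1_{I_0}\le\psi\le\mathbf 1_{I_1}$. For $J<j\le2J$, define
$$\psi_j(x)=\psi(|x|)\cos\big(2\pi j(|x|-r_*)/\ell\big).$$
Polar coordinates and (2.2) give, for every $m$,
$$|\mathcal F\psi_j(t)|\le c_mJ^{-(d-1)/2}\big(1+\big||t|-j/\ell\big|\big)^{-m}. \tag{6.1}$$
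Let $\Psi_j$ be the kernel whose Fourier transform is twice the right-hand side of (6.1) for $m=N$. With $a=\varepsilon J^{-\beta}$, we set
$$C_\omega=C^J+\frac aJ\sum_j\omega_j\psi_j,\qquad\omega\in[-1,1]^J,$$
$$C_j^\pm=\bar C_j\pm a\psi_j,\qquad\bar C_j=\Big(1-\frac{a\Psi_j(0)}\rho\Big)C^J+a\Psi_j .$$
The first family spreads the perturbation over $J$ frequencies, and the second concentrates it at one frequency.

**Lemma 6.1.** For $\varepsilon$ small and $J$ large, each kernel $C$ among the $C_\omega$ and the $C_j^\pm$ belongs to $\mathcal C_\alpha$. It satisfies $\mathcal FC\le1-\eta/2$, $|C-C^J|\le c_1$, and (4.1) with a constant $A$ independent of $J,j,\omega$ and $\varepsilon$.

*Proof.* All these kernels are radial and equal $\rho$ at the origin. The functions $\mathcal FV$, $\mathcal FV_J$ and $\mathcal F\Psi_j$ satisfy (4.1) with a common constant. This property is preserved by positive combinations and, up to the constant, by passing to a comparable function. Since $\mathcal FC_*$ is bounded with compact support, $\mathcal FC^J\asymp\mathcal FV+\kappa\mathcal FV_J$.

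We sum (6.1) over $j$ with $m=N+2$, treating $|t|\le4J/\ell$ and $|t|>4J/\ell$ separately. This gives
$$\sum_j|\mathcal F\psi_j(t)|\le cJ^{-(d-1)/2}(1+|t|/J)^{-N}\le cJ^{\beta+1}\kappa\,\mathcal FV_J(t).$$
For small $\varepsilon$ we thus have $|\mathcal F(C_\omega-C^J)|\le\frac12\eta\kappa\mathcal FV_J$. Together with $|C_\omega-C^J|\le\varepsilon$, this proves all the claims for $C_\omega$.

Next, $\mathcal F\Psi_j\le c$ and $\int(1+|t|^\alpha)\mathcal F\Psi_j\le cJ^{\beta}$. Passing from $C^J$ to $C_j^\pm$ therefore changes the kernel, its Fourier transform and its spectral moment by at most $c\varepsilon$. Finally, $|\mathcal F\psi_j|\le\mathcal F\Psi_j/2$ gives $\mathcal FC_j^\pm\asymp\mathcal FC^J+a\mathcal F\Psi_j$, which implies positivity and (4.1). ∎

In particular, on $I_1$ all these kernels have the sign of $C^J$ and modulus at least $c_1$.

### 6.2 Arbitrary estimators

The functions $v_j=\sqrt{2/\ell}\,\psi_j$ are orthonormal in $L^2(I_0)$. Since $I_1$ has length $2\ell$, we also have $\int_{\mathbb R^d}(\sum u_j\psi_j)^2\le c\sum u_j^2$ for all real $u_j$. Theorem 4.2, applied with midpoint $C_{(\omega+\omega')/2}$, gives
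$$H^2(P_{C_\omega},P_{C_{\omega'}})\le c\,\varepsilon^2|D_n|\,J^{-2\beta-2}\,|\omega-\omega'|^2. \tag{6.2}$$

*Lower bound in Theorem 3.1.* Take $J=\lceil|D_n|^{1/(2\beta+2)}\rceil$. For small $\varepsilon$, (6.2) shows that neighbouring vertices of $\{-1,1\}^J$ give laws at total variation distance at most $1/2$. By Assouad's lemma [20, Theorem 2.12], any estimator of the vertex then makes, for some $\omega$, at least $J/4$ sign errors on average.

Given $\check g$, define $\check C=\operatorname{sign}(C^J)\,\rho\sqrt{(1-\check g)_+}$ on $I_0$. Under the kernel $C_\omega$ we have $|\check C-C_\omega|\le\rho^2|\check g-g_0|/c_1$ there. Let $\check\omega_j$ be the sign of $\int_{I_0}(\check C-C^J)v_j$. By Bessel's inequality,
$$\int_I(\check g-g_0)^2\ge c\,(a/J)^2\,\#\{j:\check\omega_j\ne\omega_j\}.$$
The maximal risk is therefore at least $cJ^{-2\beta-1}$, as required.

*Pointwise lower bound in Theorem 3.2.* From now on, $J=\lceil|D_n|^{1/(2\beta+1)}\rceil$. For small $\varepsilon$, (6.2) shows that the two vertices $\pm(1,\dots,1)$ give laws at total variation distance at most $1/2$. Their pcfs differ at $r_*$ by $4a|C^J(r_*)|/\rho^2\ge cJ^{-\beta}$. By Le Cam's two-point bound [20, Theorem 2.2], the maximal risk is at least $cJ^{-2\beta}$.

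### 6.3 Linear estimators

If $U$ is a linear statistic, polar coordinates show that
$$\mathbb EU=u_0+\int_0^\infty\phi_U\,g_0$$
for every radial kernel satisfying $\mathcal K(\rho)$. Here $u_0$ and $\phi_U$ do not depend on the kernel, and $\phi_U\in L^2(I_1)$.

**Lemma 6.2.** Under any of the kernels of Lemma 6.1, $\operatorname{Var}U\ge c\,|D_n|^{-1}\int_{I_1}\phi_U^2$.

*Proof.* Let $C$ be the kernel and $m=\mathbb EU$. Let $\delta$ be smooth and radial, with profile supported in $I_1$. Its Fourier transform decays rapidly, while (4.1) bounds $\mathcal FC$ below by a multiple of $(1+|t|)^{-N}$. Theorem 4.2 therefore applies to $C\pm\tau\delta$ for small $\tau$, with $\eta/4$ in place of $\eta$.

Denote by $\mathbb E_\pm$ the corresponding expectations. The Cauchy–Schwarz inequality gives
$$(\mathbb E_+U-\mathbb E_-U)^2\le2H^2(P_{C+\tau\delta},P_{C-\tau\delta})\,\big[\mathbb E_+(U-m)^2+\mathbb E_-(U-m)^2\big].$$
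The left-hand side equals $16\tau^2\rho^{-4}(\int\phi_UC\delta)^2$. The bracket is a polynomial in $\tau$, so it tends to $2\operatorname{Var}U$ as $\tau\to0$. Hence
$$\Big(\int_{I_1}\phi_UC\delta\Big)^2\le c\,|D_n|\operatorname{Var}U\int_{I_1}\delta^2 .$$
We take the supremum over $\delta$ and use $|C|\ge c_1$ on $I_1$. ∎

Let $\check g$ be linear, and put $U_j=\int_{I_0}\check g\,v_j$. The pcfs $g_j^\pm$ of $C_j^\pm$ satisfy
$$g_j^+-g_j^-=-4a\rho^{-2}\bar C_j\psi_j. \tag{6.3}$$
Since $\bar C_j$ has constant sign and modulus at least $c_1$ on $I_1$, there is $c_2>0$ such that $|\int_{I_0}(g_j^+-g_j^-)v_j|\ge c_2a$.

Suppose that the maximal risk of $\check g$ is below $(c_2a/4)^2$. Under each of $C_j^\pm$, the mean of $U_j$ is then within $c_2a/4$ of $\int_{I_0}g_j^\pm v_j$. Thus $|\int\phi_{U_j}(g_j^+-g_j^-)|\ge c_2a/2$, and (6.3) forces $\int_{I_1}\phi_{U_j}^2\ge c$ for every $j$. Under the kernel $C^J$, which corresponds to $\omega=0$, Bessel's inequality and Lemma 6.2 give
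$$\mathbb E\int_I(\check g-g_0)^2\ge\sum_j\operatorname{Var}U_j\ge\frac{cJ}{|D_n|}.$$
In all cases, the maximal risk is at least $c\min(a^2,J/|D_n|)$. Both terms are of order $|D_n|^{-2\beta/(2\beta+1)}$, which completes the proof of Theorem 3.2.

### 6.4 Proof of Proposition 3.3

Take $j=2J$. By (6.3), for one of the two kernels $C_j^\pm$ the function $h(r)=r^{d-1}g_0(r)$ satisfies $|\int\psi_jh|\ge cJ^{-\beta}$. We fix this kernel.

The integrals $\int\psi_je_q$ are bounded. By integration by parts, they are $O(J^{-\beta-1})$ when $|q|/R\le J/\ell$. Hence (5.2) gives, for all $b\le b_0$,
$$\Big|\int\psi_j\,(k_b*h)\Big|\le cJ^{-\beta}\Big(J^{-1}+\sup_{|t|\ge bJ/\ell}|\mathcal Fk(t)|\Big).$$
Since $\mathcal Fk$ vanishes at infinity, there is $K$ such that $|\int\psi_j(k_b*h-h)|\ge cJ^{-\beta}$ whenever $b\ge K/J$ and $J$ is large. For these bandwidths, the integrated squared bias of $\bar g_n$ is at least $cJ^{-2\beta}$.

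If $b<K/J$ and $r\in I_0$, then $\phi_r$ is supported in $I_1$. Lemma 6.2 gives
$$\operatorname{Var}\bar g_n(r)\ge \frac c{b|D_n|}\ge\frac{cJ}{|D_n|}.$$
In both cases, $\mathbb E\,\mathrm{ISE}_n(I)\ge c|D_n|^{-2\beta/(2\beta+1)}$. ∎

## 7 Appendix

We prove here the moment bounds used in Section 5. They rely on two published results. First, a DPP whose kernel defines a locally trace class positive contraction is negatively associated [12, Theorem 3.7]. This means that increasing functions of its restrictions to disjoint sets have nonpositive covariance. Second, centred negatively associated variables $Y_l$ satisfy Rosenthal's inequality [17]: for $p\ge2$,
$$\mathbb E\Big|\sum_lY_l\Big|^p\le c_p\sum_l\mathbb E|Y_l|^p+c_p\Big(\sum_l\mathbb EY_l^2\Big)^{p/2}.$$

**Lemma 7.1.** Let $I'$ be a segment of $(0,\infty)$ and $p\ge2$. Uniformly over the kernels satisfying $\mathcal K(\rho)$ and the bounded functions $\phi$ supported in $I'$,
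$$\operatorname{Var}S_n(\phi)\le\frac{c\|\phi\|_2^2}{|D_n|},\qquad\mathbb E|S_n(\phi)-\mathbb ES_n(\phi)|^p\le\frac{c_p\|\phi\|_\infty^p}{|D_n|^{p/2}},\qquad\mathbb E|\widehat\rho_n-\rho|^p\le\frac{c_p}{|D_n|^{p/2}}.$$

*Proof.* By linearity we may assume $\phi\ge0$. Tile $\mathbb R^d$ by half-open cubes $Q$ of side $R>\max I'$, and let $Q^*$ be the concentric cube of side $3R$. By convexity, for large $n$ at most $c|D_n|$ cubes meet $D_n$, and $|D_n\cap(D_n+z)|\ge|D_n|/2$ for $|z|\le R$.

Write $S_n(\phi)=\sum_QY_Q$, where $Y_Q$ collects the pairs $(x,y)$ with $x\in Q$. Then $Y_Q$ is an increasing function of $\mathbf X\cap Q^*$, and
$$0\le Y_Q\le\frac c{|D_n|}\sum^{\ne}_{x,y\in\mathbf X\cap Q^*}\phi(|x-y|).$$
Since $\rho^{(m)}\le\rho^m$ for all $m$, the moments of the last sum are at most those obtained for a Poisson process of intensity $\rho$. Hence
$$\mathbb EY_Q^p\le c_p\|\phi\|_\infty^p|D_n|^{-p},\qquad\mathbb EY_Q^2\le c\,(\|\phi\|_2^2+\|\phi\|_1^2)\,|D_n|^{-2}\le c\|\phi\|_2^2|D_n|^{-2}.$$
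Split the cubes into $3^d$ classes, in each of which the $Q^*$ are disjoint. Within a class the $Y_Q$ are negatively associated, and Rosenthal's inequality gives the first two bounds. The third follows in the same way from the counts $\mathbf X(Q\cap D_n)$. ∎
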